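# The Homomorphism Basis for Graph Neural Networks: One Product Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network can be given a pattern count either as a single feature or as the list of homomorphism counts from which that feature is computed. Jin, Bronstein, Ceylan and Lanzinger (2024) showed that, for connected graph motif parameters, the list is strictly more expressive once the network misses two of its entries. Their proof builds an infinite sequence of graph powers and derives a contradiction from growth rates. We give a direct proof of a few lines: multiply one pair of graphs by one graph, and solve one linear equation in two unknowns. The proof covers the general form of their theorem and uses only the three basic identities for homomorphism counts. Repeating its main step also determines exactly which connected parameters a given finite set of them can express.

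## 1 Introduction

Message passing graph neural networks (GNNs) separate no more graphs than the 1-dimensional Weisfeiler-Leman test (1-WL) (Xu et al., 2019; Morris et al., 2019), and so they cannot count even triangles. A common remedy is to supply subgraph counts (Bouritsas et al., 2023) or homomorphism counts (Barceló et al., 2021) as features.

**A Parameter and Its Basis.** Both kinds of feature are *graph motif parameters*, that is, linear combinations of homomorphism counts. The main theorem of Jin et al. (2024) says that supplying the terms of such a combination is strictly better than supplying its value. To prove it, one needs two graphs that agree on the network and on the parameter, but disagree on a term. The obvious pairs need not work.

**Example 1.1.** Let $T$ be the triangle with a pendant edge. The number of 5-cycles in a graph $G$ is
$$\Gamma(G)=\tfrac12\mathsf{Hom}(K_3,G)-\tfrac12\mathsf{Hom}(T,G)+\tfrac1{10}\mathsf{Hom}(C_5,G).$$
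The triangular prism $P$ and $K_{3,3}$ are 3-regular on six vertices, so 1-WL does not separate them. Their counts from $(K_3,T,C_5)$ are $(12,36,180)$ and $(0,0,0)$. They disagree on the terms, but also on $\Gamma$, by $6$. △

**Cancelling the Parameter.** A single categorical product turns this pair into a second pair whose counts differ in another direction. The two gaps in $\Gamma$ can then be cancelled without cancelling the gaps in the terms.

**Example 1.2.** The counts into $C_5$ are $(0,0,10)$, and counts multiply under products. Hence $P\times C_5$ and $K_{3,3}\times C_5$ have counts $(0,0,1800)$ and $(0,0,0)$, and they disagree on $\Gamma$ by $180=30\cdot6$. Form the disjoint unions
$$G=30P+(K_{3,3}\times C_5),\qquad H=30K_{3,3}+(P\times C_5).$$
These graphs are 1-WL equivalent, and each has 180 five-cycles. Only $G$ has triangles. △

The same construction proves the theorem in general.

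**Contributions.**

- We give a short, direct proof of the theorem of Jin et al., for $k$-WL and for all the other models that they treat (Section 4.1).
- We locate where each assumption is used and show that it is needed (Section 4.2).
- We extend the argument to an exact criterion for several parameters (Section 4.3). The main proof does not depend on this extension.

## 2 Related Work

The closest work is the proof of Jin et al. (2024, Appendix A.1), which is the only earlier proof that we know. It first adjusts a pair of equivalent graphs so that one maximum of counts exceeds another. It then takes $i$-th categorical powers for infinitely many $i$, tracks the signs of the resulting gaps in $\Gamma$, and cancels these gaps against a second pair. After a case distinction, failure for every $i$ would force a ratio of exponential sums to be constant, which its growth rules out. We keep three of their ingredients: closure of the equivalence under unions and products, a graph that separates two basis functions, and cancellation by disjoint unions. We *multiply* by the separating graph where they *add* it. This removes the adjustment, the powers, the sign analysis and the growth argument.

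Multiplying by a test graph is an established technique. Curticapean et al. (2017) use it to extract the terms of a motif parameter. Seppelt (2023) adapts their argument to show that a homomorphism indistinguishability relation that determines a motif parameter also determines its terms. Lanzinger and Barceló (2024) and Zhang et al. (2024) apply this principle to $k$-WL and GNNs. It rests on the invertibility of a matrix of homomorphism counts. It does not apply directly once $\Gamma$ is a feature, since products do not preserve equality of $\Gamma$. We use neither the principle nor the invertibility.

The subtraction step in our proof is the one in the Dedekind-Artin proof that distinct characters are linearly independent (Artin, 1944). Bressan et al. (2023) use Dedekind's theorem to interpolate homomorphism counts. Finally, van Dobben de Bruyn et al. (2026) study differences of equivalent graphs systematically, as an ideal in an algebra of graphs. Lemma 4.5 below is the elementary part of that view, and also a version of Lemma A.6 of Jin et al. We include its proof.

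## 3 Background

**Graphs and Homomorphisms.** Graphs are finite, simple and nonempty. We write $\mathsf{Hom}(F,G)$ for the number of edge-preserving maps $V(F)\to V(G)$. The disjoint union is $G+H$, and $nG$ consists of $n$ copies of $G$. The categorical product $G\times H$ has vertex set $V(G)\times V(H)$, with two pairs adjacent when they are adjacent in both coordinates.

**Graph Motif Parameters.** A graph motif parameter is a function
$$\Gamma=\sum_{F\in\mathsf{Supp}(\Gamma)}\alpha(F)\,\mathsf{Hom}(F,\cdot),\tag{1}$$
where $\mathsf{Supp}(\Gamma)$ is a finite set of pairwise non-isomorphic graphs and each $\alpha(F)$ is a nonzero rational. It is *connected* if all these graphs are connected. Its *basis* is the set of functions $\mathbb B_\Gamma=\{\mathsf{Hom}(F,\cdot)\mid F\in\mathsf{Supp}(\Gamma)\}$. Different support graphs give different functions. For completeness, we prove this classical fact as Lemma A.1.

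**Expressing a Graph Parameter.** For a model $\Psi$, write $G\equiv_\Psi H$ if no parametrization of $\Psi$ separates $G$ and $H$. Given a set $\mathbb A$ of graph parameters, *$\Psi$ with $\mathbb A$ expresses $f$* if $f(G)=f(H)$ whenever $G\equiv_\Psi H$ and $a(G)=a(H)$ for all $a\in\mathbb A$. For empty $\mathbb A$ we say that $\Psi$ expresses $f$. *At least as expressive* and *strictly more expressive* refer to inclusion and proper inclusion between the sets of expressed functions. These notions agree with those of Jin et al.

**Weisfeiler-Leman Hierarchy.** We use the folklore version of $k$-WL, and need one fact about it. For $k\ge1$, two graphs $G,H$ are $k$-WL equivalent if and only if $\mathsf{Hom}(F,G)=\mathsf{Hom}(F,H)$ for every $F$ of treewidth at most $k$ (Dvořák, 2010; Dell et al., 2018).

## 4 All About the Difference of a Pair

We record a pair of equivalent graphs by the difference of their homomorphism counts, and then calculate with these differences.

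### 4.1 It Gives a Short Proof

**Theorem 4.1** (Jin et al., 2024, Theorem 4.1). *Fix $k\ge1$ and a connected graph motif parameter $\Gamma$. Every function expressed by $k$-WL with $\{\Gamma\}$ is expressed by $k$-WL with $\mathbb B_\Gamma$. If $k$-WL fails to express at least two functions in $\mathbb B_\Gamma$, then $k$-WL with $\mathbb B_\Gamma$ is strictly more expressive than $k$-WL with $\{\Gamma\}$.*

The printed statement assumes more, namely that the two functions remain unexpressed after $\Gamma$ is added. Under that assumption, strictness follows from the definitions. The substance of the original argument lies in the form above, which assumes only that the model alone misses them. This form implies the printed one.

Like Jin et al., we prove the result for a wider class of models.

**Definition 4.2.** A model $\Psi$ is *homomorphism expressive* if there is a class $\mathcal F$ of graphs, closed under taking connected components, such that
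$$G\equiv_\Psi H\iff \mathsf{Hom}(F,G)=\mathsf{Hom}(F,H)\ \text{ for all }F\in\mathcal F.$$

Their *strongly* homomorphism expressive models also require $\mathcal F$ to be maximal, which we do not need. Taking $\mathcal F$ to be the graphs of treewidth at most $k$ shows that Theorem 4.1 is a special case of the following statement, which also contains their Theorem A.4.

**Theorem 4.3.** *Fix a homomorphism expressive model $\Psi$ and a connected graph motif parameter $\Gamma$. Every function expressed by $\Psi$ with $\{\Gamma\}$ is expressed by $\Psi$ with $\mathbb B_\Gamma$. If $\Psi$ fails to express at least two functions in $\mathbb B_\Gamma$, then $\Psi$ with $\mathbb B_\Gamma$ is strictly more expressive than $\Psi$ with $\{\Gamma\}$.*

We use three standard identities.

**Proposition 4.4** (Lovász, 1967). *For all graphs $F,F',G,H$:*

- *(a) $\mathsf{Hom}(F+F',G)=\mathsf{Hom}(F,G)\,\mathsf{Hom}(F',G)$;*
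- *(b) $\mathsf{Hom}(F,G+H)=\mathsf{Hom}(F,G)+\mathsf{Hom}(F,H)$ if $F$ is connected;*
- *(c) $\mathsf{Hom}(F,G\times H)=\mathsf{Hom}(F,G)\,\mathsf{Hom}(F,H)$.*

Indeed, a homomorphism out of a union, or into a product, is a pair of homomorphisms. The image of a connected graph lies on one side of a union.

The *difference* of a pair $G,H$ is the function on connected graphs given by
$$d_{G,H}(F)=\mathsf{Hom}(F,G)-\mathsf{Hom}(F,H).$$
For a homomorphism expressive $\Psi$, let $D=\{d_{G,H}\mid G\equiv_\Psi H\}$.

**Lemma 4.5.** *The set $D$ is closed under integer linear combinations, and under pointwise multiplication by $\mathsf{Hom}(\cdot,X)$ for every graph $X$.*

*Proof.* By (a) and closure under components, $G\equiv_\Psi H$ holds exactly when $d_{G,H}$ vanishes on the connected members of $\mathcal F$. Negation, addition and multiplication by $\mathsf{Hom}(\cdot,X)$ preserve this vanishing. By (b) and (c), they also take differences to differences:
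$$-d_{G,H}=d_{H,G},\qquad d_{G,H}+d_{G',H'}=d_{G+G',\,H+H'},\qquad \mathsf{Hom}(\cdot,X)\,d_{G,H}=d_{G\times X,\,H\times X}.\qquad\square$$

*Proof of Theorem 4.3.* By (1), graphs that agree on $\mathbb B_\Gamma$ agree on $\Gamma$. This gives the first claim.

Let $\mathsf{Hom}(A,\cdot)$ and $\mathsf{Hom}(B,\cdot)$ be two different functions in $\mathbb B_\Gamma$ that $\Psi$ does not express. This means that there are $u,w\in D$ and a graph $X$ with
$$u(A)\ne0,\qquad w(B)\ne0,\qquad \mathsf{Hom}(A,X)\ne\mathsf{Hom}(B,X).$$
Then
$$v=\big(\mathsf{Hom}(\cdot,X)-\mathsf{Hom}(A,X)\big)\,w\tag{2}$$
satisfies $v(A)=0$ and $v(B)\neq0$. Choose integers $p,q$, not both zero, such that
$$\sum_{F\in\mathsf{Supp}(\Gamma)}\alpha(F)\,\big(p\,u(F)+q\,v(F)\big)=0.\tag{3}$$
They exist because (3) is one homogeneous rational equation in two unknowns.

By Lemma 4.5, $pu+qv=d_{G,H}$ for some $G\equiv_\Psi H$, and (3) says that $\Gamma(G)=\Gamma(H)$. If $p\ne0$, then $d_{G,H}(A)=p\,u(A)\ne0$. If $p=0$, then $d_{G,H}(B)=q\,v(B)\ne0$. So $\Psi$ with $\{\Gamma\}$ fails to express $\mathsf{Hom}(A,\cdot)$ or $\mathsf{Hom}(B,\cdot)$, whereas $\Psi$ with $\mathbb B_\Gamma$ expresses both. $\square$

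Example 1.2 is this proof with $A=K_3$, $B=X=C_5$, $u=w=d_{P,K_{3,3}}$ and $(p,q)=(30,-1)$.

### 4.2 It Shows Where the Assumptions Are Used

Two missing functions provide the two unknowns in (3). If only one is missing, it can be recovered from $\Gamma$ and the other terms of (1), as Jin et al. observe.

Connectedness of $\Gamma$ lets us read $\Gamma(G)-\Gamma(H)$ from $d_{G,H}$. Closure of $\mathcal F$ under components lets us read whether $G\equiv_\Psi H$. Neither assumption can be dropped.

**Example 4.6.** Let $t=\mathsf{Hom}(K_3,\cdot)$ and $\Gamma=\mathsf{Hom}(K_3,\cdot)+\mathsf{Hom}(2K_3,\cdot)=t+t^2$. The pair $P,K_{3,3}$ shows that 1-WL expresses neither term. Since $t\ge0$, the value of $\Gamma$ determines both. △

**Example 4.7.** Let $a=\mathsf{Hom}(K_1,\cdot)$ and $b=\mathsf{Hom}(K_2,\cdot)$, and let $\Psi$ output only $\mathsf{Hom}(K_1+K_2,\cdot)=ab$. The three-vertex path and $K_2+4K_1$ have $(a,b)=(3,4)$ and $(6,2)$, so $\Psi$ expresses neither count. With the connected parameter $\Gamma=a-b$ it expresses both, because $(a+b)^2=\Gamma^2+4ab$. △

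### 4.3 It Extends to Several Parameters

Step (2) erases one coordinate of a difference and keeps another. Repeating it gives a complete answer for connected parameters. Let $\widehat\Gamma$ be the coefficient vector of $\Gamma$ in (1), with the entry at $F$ set to zero whenever $\Psi$ expresses $\mathsf{Hom}(F,\cdot)$. It is a finitely supported vector indexed by isomorphism types.

**Theorem 4.8.** *Let $\Psi$ be homomorphism expressive, and let $\Gamma_1,\dots,\Gamma_m,\Lambda$ be connected graph motif parameters. Then $\Psi$ with $\{\Gamma_1,\dots,\Gamma_m\}$ expresses $\Lambda$ if and only if $\widehat\Lambda$ lies in the rational span of $\widehat\Gamma_1,\dots,\widehat\Gamma_m$.*

The proof is in Appendix A.2. The case $m=0$ is a special case of the result of Seppelt (2023) discussed above.

Suppose that $\Psi$ misses exactly $r\ge2$ functions in the basis of a connected $\Gamma$. Then $\widehat\Gamma$ has $r$ nonzero entries, so none of its multiples is a unit vector. Hence adding $\Gamma$ recovers *none* of the missing functions, and the two hypotheses compared after Theorem 4.1 are equivalent. Moreover, $r$ distinct unit vectors cannot lie in the span of fewer than $r$ vectors. So at least $r$ connected motif parameters are needed to match the basis.

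## 5 Discussion and Future Work

The advantage of the homomorphism basis comes down to a dimension count. The counts of equivalent graphs can differ in two independent directions, and equality of one parameter imposes only one linear condition. A single product is enough to exhibit the two directions.

Our results concern graph-level features, as does the theorem of Jin et al. Node-level features also change the messages that a network passes, and it would be useful to have a version of Theorem 4.8 for them. Disconnected parameters are polynomials in connected counts, and Example 4.6 shows that they require a different criterion.

## References

Artin, E. *Galois Theory*. Notre Dame Mathematical Lectures 2, second edition, 1944.

Barceló, P., Geerts, F., Reutter, J., and Ryschkov, M. Graph neural networks with local graph parameters. *NeurIPS*, 2021.

Bouritsas, G., Frasca, F., Zafeiriou, S., and Bronstein, M. Improving graph neural network expressivity via subgraph isomorphism counting. *IEEE TPAMI*, 45(1), 2023.

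Bressan, M., Lanzinger, M., and Roth, M. The complexity of pattern counting in directed graphs, parameterised by the outdegree. *STOC*, 2023. arXiv:2211.01905.

Curticapean, R., Dell, H., and Marx, D. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017. arXiv:1705.01595.

Dell, H., Grohe, M., and Rattan, G. Lovász meets Weisfeiler and Leman. *ICALP*, 2018. arXiv:1802.08876.

Dvořák, Z. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 64(4), 2010.

Jin, E., Bronstein, M., Ceylan, İ. İ., and Lanzinger, M. Homomorphism counts for graph neural networks: All about that basis. *ICML*, 2024. arXiv:2402.08595.

Lanzinger, M. and Barceló, P. On the power of the Weisfeiler-Leman test for graph motif parameters. *ICLR*, 2024. arXiv:2309.17053.

Lovász, L. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18, 1967.

Lovász, L. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

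Morris, C., Ritzert, M., Fey, M., Hamilton, W. L., Lenssen, J. E., Rattan, G., and Grohe, M. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

Seppelt, T. Logical equivalences, homomorphism indistinguishability, and forbidden minors. *MFCS*, 2023. arXiv:2302.11290.

van Dobben de Bruyn, J., Marquès, J., Roberson, D. E., Seppelt, T., Spitzer, G. L., and Zeman, P. Topological and geometric perspectives on homomorphism indistinguishability. arXiv:2610.07927, 2026.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

Zhang, B., Gai, J., Du, Y., Ye, Q., He, D., and Wang, L. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. *ICLR*, 2024. arXiv:2401.08514.

## A Technical Details

### A.1 Basis Graphs and Basis Functions

Theorem 4.3, like the original, counts basis *functions*. The following classical fact shows that one may equally count basis *graphs*. The argument is the standard one (see Lovász, 2012, Chapter 5).

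**Lemma A.1.** *If $\mathsf{Hom}(A,\cdot)=\mathsf{Hom}(B,\cdot)$, then $A$ and $B$ are isomorphic.*

*Proof.* Let $\mathsf{Sur}(F,X)$ count the homomorphisms from $F$ to $X$ that are onto on both vertices and edges. Sorting homomorphisms by their image gives $\mathsf{Hom}(F,X)=\sum_{Y}\mathsf{Sur}(F,Y)$, where $Y$ ranges over the subgraphs of $X$. Induction on $|V(X)|+|E(X)|$ now gives $\mathsf{Sur}(A,X)=\mathsf{Sur}(B,X)$ for all $X$. Taking $X=A$ and $X=B$ shows that each of the two graphs maps onto the other. They therefore have equally many vertices and equally many edges, and these maps are isomorphisms. $\square$

### A.2 Theorem 4.8

*Proof of Theorem 4.8.* Let $U$ consist of the graphs, up to isomorphism, that occur in the support of one of the parameters and whose counts $\Psi$ does not express. All the hatted vectors lie in $\mathbb Q^U$. If $G\equiv_\Psi H$, then $d_{G,H}$ vanishes on every other support graph. Hence
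$$\Gamma(G)-\Gamma(H)=\big\langle\widehat\Gamma,\ d_{G,H}|_U\big\rangle\qquad\text{for each }\Gamma\in\{\Gamma_1,\dots,\Gamma_m,\Lambda\}.\tag{4}$$
If $\widehat\Lambda$ lies in the span of the $\widehat\Gamma_i$, then (4) shows that $\Lambda$ is expressed.

For the converse, fix $B\in U$ and $w\in D$ with $w(B)\ne0$. For each $A\in U\setminus\{B\}$, Lemma A.1 gives a graph $X_A$ with $\mathsf{Hom}(A,X_A)\ne\mathsf{Hom}(B,X_A)$. By Lemma 4.5,
$$w\prod_{A\in U\setminus\{B\}}\big(\mathsf{Hom}(\cdot,X_A)-\mathsf{Hom}(A,X_A)\big)\in D.$$
On $U$, this function is nonzero exactly at $B$. Taking integer combinations of these functions, we see that every vector in $\mathbb Q^U$ has a positive integer multiple of the form $d_{G,H}|_U$ with $G\equiv_\Psi H$.

If $\widehat\Lambda$ is outside the span, some $y\in\mathbb Q^U$ is orthogonal to every $\widehat\Gamma_i$ but not to $\widehat\Lambda$. Realize a positive multiple of $y$ by a pair $G\equiv_\Psi H$. By (4), this pair agrees on every $\Gamma_i$ and disagrees on $\Lambda$. $\square$
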